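# Logistic Bandits Cannot Achieve $\tilde O(\sqrt{dT})$ Regret under Reactive Contexts, Even When the Dynamics Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

For $K$-armed logistic bandits, $\tilde O(\sqrt{dT})$ regret is known under one remaining assumption on the contexts: they must not react to past actions and rewards. A recent lower bound for linear bandits shows that reactive contexts can be harder, but its adversary inspects the unknown parameter when it builds the arm sets. An inventory or a queue sees only actions and outcomes, and its rules are often known to the agent. We show that neither restriction helps in the worst case. We construct one explicit rule, with no access to the parameter, under which every agent suffers regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$. This includes agents designed for that rule. The bound holds for logistic and linear rewards, and the logistic bound persists under a minimum-eigenvalue diversity condition. For $K\le d$, we match it up to a logarithmic factor. The key idea is to store an encoded arm label in $O(\sqrt K)$ coordinates of the parameter. Using noisy rewards alone, the rule then aligns the labelled arm with the estimation error without learning the label.

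## 1 Introduction

The first $\tilde O(\sqrt{dT})$ guarantees for $K$-armed logistic bandits required i.i.d. contexts with a well-conditioned covariance matrix (Li et al., 2017; Jun et al., 2021). Bae and Lee (2026) removed both requirements. They assume only that the contexts are generated independently of past actions and rewards.

That assumption fails in many systems with binary feedback. Items sell out, failed jobs return to a queue, and features are recomputed from earlier clicks. Jin (2026) showed that adaptive arm sets raise the minimax regret of linear bandits to $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$. However, his adversary computes the arms from the unknown parameter, which none of these systems can do. This access is essential to his proof: under his Gaussian prior, every environment without it admits $\tilde O(\sqrt{dT})$ Bayesian regret (Section 4).

This leaves open whether the independence assumption can be replaced by knowledge of the context dynamics. We show that it cannot. Our contributions are as follows.

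- We give an explicit rule, MaskedSearch, that generates contexts from past actions and rewards alone and forces regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$ on every agent (Theorem 1). The parameter has norm at most one, so the flat tails of the logistic function play no role.
- The bound still holds when the conditional context covariance has minimum eigenvalue at least $1/(4d)$ in every round (Theorem 2). Hence the eigenvalue condition is no substitute for independence.
- For $K\le d$, we prove a matching logistic upper bound by adapting Jin's algorithm (Theorem 3). Thus one known rule is as hard as an unknown adversary who sees the parameter.
- The main technique is a two-step masked measurement. It reveals nothing about a secret label, yet it produces $\Theta(K)$ orthonormal arms among which the labelled arm has a large reward.

**Table 1.** Comparison for $K\le d$, $\|\theta^*\|_2\le1$ and large $T$.

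| Result | Rewards | Contexts react to | Regret |
|---|---|---|---|
| Bae and Lee (2026) | logistic | nothing | $\tilde O(\sqrt{dT})$ |
| Jin (2026) | linear | history and $\theta^*$ | $\tilde\Theta(K^{1/4}\sqrt{dT})$ |
| Theorem 1 | logistic or linear | history only, by one known rule | $\Omega(K^{1/4}\sqrt{dT})$ |
| Theorem 3 | logistic | history and $\theta^*$ | $\tilde O(K^{1/4}\sqrt{dT})$ |

## 2 Related Work

The $\sqrt{dT}$ rate goes back to Auer (2002) and Chu et al. (2011), whose sample buckets rely on non-reactive contexts. For arbitrary contexts, linear bandits admit regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and $\tilde O(\sqrt{KdT})$ (Foster and Rakhlin, 2020).

The closest work is Jin (2026). We take from it the plan of repeatedly hiding one arm that is correlated with the estimation error, as well as the repair experts in our upper bound. The new step is to create that arm without access to the parameter. Jin's lower bound covers shorter horizons than ours and tracks $\log K$ for $K>d$. It is stated for Gaussian rewards.

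Lattimore (2023) and Khamaru et al. (2021) show that adaptive designs inflate the error in estimating a linear functional. Such results do not by themselves bound regret, since $\tilde O(\sqrt{dT})$ regret remains possible with two arms. Our rule also draws on two classical ideas. One is to transmit the receiver's current estimation error (Schalkwijk and Kailath, 1966). The other is to split a secret index into a row and a column, as in private information retrieval (Chor et al., 1998).

## 3 Problem Setting

In round $t\in[T]$, the agent sees arms $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and picks $a_t\in[K]$. It receives $r_t\sim\mathrm{Bern}(\mu(x_{t,a_t}^\top\theta^*))$, where $\mu(z)=(1+e^{-z})^{-1}$. Its regret is
$$R_T=\sum_{t=1}^T\Big[\max_{a}\mu(x_{t,a}^\top\theta^*)-\mu(x_{t,a_t}^\top\theta^*)\Big].$$
In the *linear model*, $r_t\sim\mathcal N(x_{t,a_t}^\top\theta^*,1)$ and $\mu$ is replaced by the identity. An arm set with fewer than $K$ vectors is padded by repetition.

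**Assumption 1.** All arms satisfy $\|x_{t,a}\|_2\le1$, and $\|\theta^*\|_2\le1$.

In particular, $\dot\mu\ge1/6$ at every feasible logit.

**Assumption 2 (known dynamics).** The arm sets are produced by a *rule*: a possibly randomized procedure whose only inputs are the past actions and rewards. The same rule is used for every $\theta^*$. The agent knows the rule and sees each of its random draws once it is made.

**Remark 1.** Assumption 2 restricts the environment, so it makes a lower bound stronger. We fix the rule first, then the agent, and then $\theta^*$. The upper bound in Theorem 3 does not use this assumption.

We write $\odot$ for the entrywise product and $e_j$ for a standard basis vector, and we set $\operatorname{sign}(0)=1$. The notations $O(\cdot)$ and $\asymp$ hide universal constants.

## 4 Challenges in Proving a Lower Bound under Known Dynamics

Consider the linear model with a Gaussian prior. A rule contributes no factor involving $\theta^*$ to the likelihood. Hence the posterior, even after the current arms are shown, is $\mathcal N(\hat\theta_t,V_t^{-1})$, with the usual ridge estimate and design matrix. A union bound gives
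$$|x_{t,a}^\top(\hat\theta_t-\theta^*)|\le\sqrt{2\log(2KT/\delta)}\,\|x_{t,a}\|_{V_t^{-1}}$$
for all $t,a$ with probability $1-\delta$. Optimism then yields $\tilde O(\sqrt{dT})$ Bayesian regret, as in Russo and Van Roy (2014). A hard prior must therefore be non-Gaussian.

A natural attempt is to store hints about a good arm in spare coordinates of $\theta^*$. The rule can read those coordinates by offering a single arm. Two obstacles arise.

First, $\theta^*$ is fixed before any noise is drawn, so a stored hint describes the parameter and not the estimation error. The resulting good arm also correlates with the agent's estimate, which gives it away. The rule must subtract the estimate from the hint. It must do so without learning which arm is good, because the agent sees everything that the rule sees.

Second, storage is scarce. A one-hot encoding of the label would make the subtraction a linear operation, but it takes $K$ coordinates. An ordinary $K$-armed bandit has the same cost, so this gains nothing. To reach $K^{1/4}\sqrt{dT}$, we can spend only $O(\sqrt K)$ coordinates per label.

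## 5 Main Idea and Rule Design

We index $\ell^2$ candidate arms by a row and a column, and we encode the two parts of the secret label separately. A first measurement subtracts the estimate of the secret column. A second applies the sign pattern of the secret row. A stored Gaussian mask links the two measurements.

**Sizes.** Let $\ell$ be the largest power of two with $2\ell^2\le\min\{K,d\}$. We run $M$ copies of one construction, one after another, on disjoint coordinates. Each copy has $G$ stages. Set
$$M=\Big\lfloor\frac d{2\ell^2}\Big\rfloor,\quad G=\frac\ell8,\quad n=\Big\lfloor\frac T{802MG\ell^2}\Big\rfloor,\quad N=\frac{\ell^2n}8,\quad\varepsilon=\frac1{5\sqrt{\ell n}},\quad\gamma=\frac1{10\sqrt\ell}.$$
In the range of Theorem 1,
$$n\asymp\frac T{d\ell},\qquad MGN\asymp T,\qquad\varepsilon\asymp\sqrt{d/T}.\tag{1}$$
For $g\in[G]$, let $\sigma_g^2=(1+(g-1)\gamma^2)^{-1}\in[0.99,1]$ and $\nu_g=\sigma_g^2+2$. Let $h_1,\dots,h_\ell\in\{\pm1\}^\ell$ be the columns of a Hadamard matrix.

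**The parameter.** Write $\theta^*=\varepsilon\vartheta$. Within a copy, $\vartheta$ consists of *columns* $\psi_1,\dots,\psi_\ell\in\mathbb R^\ell$ and blocks $u_g,v_g,p_g,q_g\in\mathbb R^\ell$ for $g\in[G]$. This uses $3\ell^2/2$ coordinates. Unused coordinates are zero.

The analysis uses the following prior, independently across copies. All $\psi_j$ and all masks $z_g$ are $\mathcal N(0,\mathbf I_\ell)$. The rows $I_g$ are uniform on $[\ell]$. The tuple $(J_1,\dots,J_G)$ is drawn from $[\ell]$ uniformly without replacement. These objects are independent, and
$$u_g=\ell e_{J_g},\qquad v_g=\ell e_{I_g},\qquad p_g=\psi_{J_g}+z_g,\qquad q_g=h_{I_g}\odot z_g.\tag{2}$$

**Scores and readings.** Let $F_m^{-1}$ be the quantile function of $\mathrm{Bin}(m,1/2)$, and let $\Phi$ be the standard normal distribution function. If $m$ pulls of an arm give $k$ successes, their *score* is a standard normal variable $Z$ drawn conditionally on $F_m^{-1}(\Phi(Z))=k$. For an arm with logit $z$, the score is approximately $\mathcal N(z\sqrt m/2,1)$ (Lemma 8).

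The procedure $\mathrm{Read}(x^\top\vartheta)$ takes a known coefficient vector $x$. It offers only the arm $x/2$ for $400\ell n$ rounds and returns the score, which is approximately $\mathcal N(x^\top\vartheta,1)$. If $\|x\|_2>2$, it offers the zero arm instead. We call this a *truncation*.

**Algorithm 1: MaskedSearch (one copy).** For $g=1,\dots,G$:

1. Set $\hat\psi_{g,j}=\sigma_g^2\gamma\sum_{f<g}o_{f,j}$ for each $j\in[\ell]$.
2. For $k\in[\ell]$, set $y_{g,k}=\mathrm{Read}\big(p_{g,k}-\ell^{-1}\sum_j\hat\psi_{g,j,k}\,u_{g,j}\big)$.
3. For $k\in[\ell]$, set $s_{g,k}=\mathrm{Read}\big((\ell\nu_g)^{-1}y_{g,k}\sum_ih_{i,k}\,v_{g,i}-q_{g,k}\big)$.
4. Form the orthonormal basis $\phi_{g,i}=h_i\odot\operatorname{sign}(s_g)/\sqrt\ell$, $i\in[\ell]$. *Candidate* $(i,j)$ is the arm equal to $\phi_{g,i}$ on the coordinates of $\psi_j$ and zero elsewhere.
5. *(Search.)* Offer the candidates for $N$ rounds. The first one played is *pinned* and stays available. Any other candidate is withdrawn after $n$ pulls.
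6. *(Completion.)* Offer candidates one at a time until each has at least $n$ pulls. Then offer the zero arm until the stage has lasted $802\ell^2n$ rounds.
7. Let $Z_{i,j}$ be the score of the first $n$ pulls of candidate $(i,j)$. Set $o_{g,j}=\sum_iZ_{i,j}\phi_{g,i}$.

After the last copy, the rule offers the zero arm. The arguments of Read are linear forms in $\vartheta$ whose coefficients are computed from earlier scores. Thus Assumption 2 holds.

**Remark 2 (role of the mask).** By (2), step 2 measures $\psi_{J_g}-\hat\psi_{g,J_g}+z_g$. After this measurement, the posterior mean of $z_g$ is $y_g/\nu_g$, whatever $J_g$ is. Step 3 can therefore center $q_g$ using the row encoding alone. Its output is correlated with the error in column $J_g$, although no linear form ever involves the pair $(I_g,J_g)$ through a joint encoding.

We now state the main results.

**Theorem 1.** There are universal constants $c,C>0$ with the following property. Let $K,d\ge C$ and $T\ge Cd^4$, and let MaskedSearch generate the contexts. For every agent, there is a $\theta^*$ with $\|\theta^*\|_2\le1$ such that
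$$\Pr\Big(R_T\ge c\min\{K,d\}^{1/4}\sqrt{dT}\Big)\ge\frac25.$$
In the linear model, the same conclusion holds for $T\ge Cd^{5/2}$, with a deterministic rule.

**Theorem 2 (diverse contexts).** For suitable universal $c,C>0$, all $K,d\ge C$ and all $T\ge Cd^7$, there is a rule satisfying
$$\lambda_{\min}\Big(\mathbb E\Big[\frac1K\sum_{a\in[K]}x_{t,a}x_{t,a}^\top\ \Big|\ \text{past}\Big]\Big)\ge\frac1{4d}\qquad\text{for all }t$$
under which the logistic lower bound of Theorem 1 holds with probability at least $1/3$.

**Theorem 3 (upper bound).** Let $2\le K\le d\le T$. Under Assumption 1, there is an agent for the logistic model with $\mathbb ER_T=O(K^{1/4}\sqrt{dT}\log T)$. This holds for every context process, including those that depend on $\theta^*$ and the entire past.

For $K>d$, Jin's linear-model upper bound $O(d^{3/4}\sqrt T(\log K)^{1/4}\log T)$ shows that the linear case of Theorem 1 is also tight up to logarithmic factors.

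## 6 Analysis

This section proves Theorem 1. We first replace the scores by Gaussian variables. We then show that candidate $(I_g,J_g)$ is good and that it stays hidden. Throughout, $C$ is sufficiently large, and hence so is $\ell$. The remaining proofs are in Appendix A.

### 6.1 Reduction to Gaussian Scores

Fix a copy. Write $\psi=(\psi_j)_{j\in[\ell]}$, and let
$$\mathcal D_g=\big(y_f,\ s_f,\ (o_{f,j})_{j\in[\ell]}\big)_{f\le g}.$$
This tuple determines all scores of the first $g$ stages.

**Separating the agent from the scores.** Draw the first $n$ rewards of every candidate as soon as the candidate is formed. The search and completion steps together reveal all of them, so the scores do not depend on the agent's choices.

A score determines its number of successes. Given that number, the rewards appear in uniformly random order. Each further reward of a pinned candidate $(i,j)$ is a function of its feature vector, of $\psi_j$, and of an independent uniform variable.

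Let $\omega$ collect the random orders, these uniform variables, the agent's randomness, and the history of earlier copies. It is independent of this copy's parameter and scores. We obtain the following property.

> **(P)** The play through stage $g$ is a fixed function of $(\mathcal D_g,\psi,\omega)$. This function uses its argument $\psi_j$ only after a candidate in column $j$ has been pinned.

**The ideal law.** Let $\mathbb Q$ be the joint law of the copy's parameter, its scores and $\omega$ when truncation is switched off. It coincides with the true law on the event that no truncation is called for. Let $\mathbb P$ be the law obtained from $\mathbb Q$ by drawing each score exactly from $\mathcal N(z\sqrt m/2,1)$. The function in (P) defines the play under $\mathbb P$ as well.

By (2) and the choice of constants, under $\mathbb P$ we have
$$\begin{aligned}
y_g&=\psi_{J_g}-\hat\psi_{g,J_g}+z_g+\xi_g,\\
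s_g&=h_{I_g}\odot w_g,\qquad w_g:=y_g/\nu_g-z_g+\xi'_g,\\
o_{g,j}&=\gamma\psi_j+\eta_{g,j}.
\end{aligned}\tag{3}$$
Here all $\xi_g,\xi_g',\eta_{g,j}$ are independent $\mathcal N(0,\mathbf I_\ell)$ vectors, independent of the prior variables. Indeed, each is fresh Gaussian noise multiplied by an orthogonal matrix determined by the parameter and earlier scores.

**Lemma 4.** We have $\mathrm{TV}(\mathbb P,\mathbb Q)\le0.01$. With $\mathbb P$-probability at least $0.99$, no truncation is called for.

### 6.2 The Planted Arm Is Good and Hidden

We work under $\mathbb P$. Fix $g$, condition on $J_1,\dots,J_{g-1}$, and abbreviate $(I,J)=(I_g,J_g)$. This label is uniform on a set of at least $7\ell^2/8$ pairs. Define $\Delta=\psi_J-\hat\psi_{g,J}$.

**The readings do not reveal the label.**

**Lemma 5.** Conditionally on $(I,J)$, the following hold.

1. $\Delta\sim\mathcal N(0,\sigma_g^2\mathbf I)$.
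2. $(\Delta,y_g,w_g)$ is independent of $(\mathcal D_{g-1},(\psi_j)_{j\ne J})$.
3. $y_g$ and $s_g$ are independent, with laws $\mathcal N(0,\nu_g\mathbf I)$ and $\mathcal N(0,(2-1/\nu_g)\mathbf I)$.

*Proof.* Since $J\notin\{J_1,\dots,J_{g-1}\}$, (3) shows that the earlier readings do not involve column $J$. Hence $(\mathcal D_{g-1},(\psi_j)_{j\ne J})$ is a function of $(o_{f,J})_{f<g}$ and of variables independent of $(\psi_J,(\eta_{f,J})_{f<g})$.

The vector $\hat\psi_{g,J}$ is the Gaussian conditional mean of $\psi_J$ given $(o_{f,J})_{f<g}$. Its error $\Delta$ is independent of these observations and has covariance $\sigma_g^2\mathbf I$. The vectors $z_g,\xi_g,\xi_g'$ do not appear in earlier stages. This proves the first two claims.

Each coordinate of $y_g=\Delta+z_g+\xi_g$ has variance $\nu_g$. Moreover,
$$\operatorname{Cov}(w_{g,k},y_{g,k})=\frac{\nu_g}{\nu_g}-1=0,\qquad\operatorname{Var}(w_{g,k})=\frac1{\nu_g}-\frac2{\nu_g}+2.$$
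Different coordinates are independent, so $y_g$ and $w_g$ are independent isotropic Gaussian vectors. Multiplying $w_g$ by the signs $h_I$ preserves their joint law. ∎

**The reward gap.**

**Lemma 6.** With probability at least $0.98$,
$$\phi_{g,I}^\top\psi_J\ge\frac{\sqrt\ell}{10}\qquad\text{and}\qquad\max_{i\in[\ell],\ j\ne J}\phi_{g,i}^\top\psi_j\le\frac{\sqrt\ell}{20}.\tag{4}$$

*Proof.* Condition on $(I,J)$. By (3), $\phi_{g,I}=\operatorname{sign}(w_g)/\sqrt\ell$ almost surely. The pairs $(w_{g,k},\psi_{J,k})$, $k\in[\ell]$, are i.i.d. centered Gaussian vectors. By Lemma 5, $w_g$ is independent of $\hat\psi_{g,J}$, so
$$\operatorname{Cov}(w_{g,k},\psi_{J,k})=\operatorname{Cov}(w_{g,k},\Delta_k)=\sigma_g^2/\nu_g\ge0.33.$$
Since $\operatorname{Var}(w_{g,k})\le5/3$,
$$\mathbb E\big[\operatorname{sign}(w_{g,k})\psi_{J,k}\big]=\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(w_{g,k},\psi_{J,k})}{\sqrt{\operatorname{Var}(w_{g,k})}}\ge\frac15.$$
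Thus $\phi_{g,I}^\top\psi_J$ has mean at least $\sqrt\ell/5$ and variance at most one. By Chebyshev's inequality, the first bound in (4) fails with probability at most $100/\ell$.

For $j\ne J$, Lemma 5 shows that $\psi_j$ is independent of the unit vector $\phi_{g,i}$. Their inner product is therefore standard normal. The second bound fails with probability at most $\ell^2e^{-\ell/800}$. Both failure probabilities are at most $0.01$ for large $\ell$. ∎

**The search does not find the label.** Let $S=S(\mathcal D_g,\psi,\omega)$ be the set of pairs $(i,j)$ satisfying at least one of two conditions:

- some candidate in column $j$ is pinned in one of the stages $1,\dots,g$;
- candidate $(i,j)$ is withdrawn during the search of stage $g$.

For all values of its arguments,
$$|S|\le G\ell+N/n=\ell^2/4.\tag{5}$$

**Lemma 7.** $\mathbb P((I,J)\in S)\le0.36$.

*Proof.* Let $\Delta'\sim\mathcal N(0,\sigma_g^2\mathbf I)$ be independent of everything else. Obtain $\psi'$ from $\psi$ by replacing $\psi_J$ with $\hat\psi_{g,J}+\Delta'$. Put $o'_j=\gamma\psi'_j+\eta_{g,j}$, and let $\mathcal D_g'=(\mathcal D_{g-1},y_g,s_g,o')$.

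*Step 1: replacing $\psi$.* By (P), the plays computed from $(\mathcal D_g,\psi,\omega)$ and $(\mathcal D_g,\psi',\omega)$ agree until a candidate in column $J$ is pinned. If that happens, $(I,J)$ belongs to both resulting sets. Otherwise the sets are equal. Hence
$$\{(I,J)\in S(\mathcal D_g,\psi,\omega)\}=\{(I,J)\in S(\mathcal D_g,\psi',\omega)\}.$$

*Step 2: replacing $\mathcal D_g$.* The tuples $\mathcal D_g$ and $\mathcal D_g'$ differ only in $o_{g,J}$ versus $o_J'$. Condition on the label and all underlying variables except $\eta_{g,J}$. These two vectors are then Gaussian with identity covariance, and their means differ by $\gamma(\Delta-\Delta')$. By Pinsker's inequality, the replacement changes the probability by at most
$$\frac\gamma2\,\mathbb E\|\Delta-\Delta'\|_2\le\frac\gamma2\sqrt{2\ell}<0.071.$$

*Step 3: independence.* Condition on $(I,J)$. By the first two claims of Lemma 5, $(\mathcal D_{g-1},\psi',o')$ has the same law as $(\mathcal D_{g-1},\psi,(o_{g,j})_j)$. By (3), that law does not depend on $(I,J)$.

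The tuple $(\mathcal D_{g-1},\psi',o')$ is also independent of $(y_g,s_g)$. By the third claim, the law of $(y_g,s_g)$ does not depend on $(I,J)$ either. Therefore $(\mathcal D_g',\psi',\omega)$ is independent of the label, and (5) gives
$$\mathbb P\big((I,J)\in S(\mathcal D_g',\psi',\omega)\big)\le\frac{\ell^2/4}{7\ell^2/8}=\frac27.$$
Finally, $2/7+0.071<0.36$. ∎

### 6.3 Regret Analysis

*Proof of Theorem 1.* Call a stage *costly* if (4) holds, $(I,J)\notin S$, and no truncation is called for in its copy. By Lemmas 4, 6 and 7, under the prior and the true Bernoulli rewards each stage is costly with probability at least
$$1-0.02-0.36-0.01-0.01=0.6.$$

Let $\Gamma=\varepsilon\sqrt\ell/20\le1/2$. In a costly stage, candidate $(I,J)$ is available throughout the search and has logit at least $2\Gamma$. No candidate in column $J$ is pinned, so that column receives at most $\ell n\le N/2$ search pulls. Every other search pull has logit at most $\Gamma$. The regret of the stage is therefore at least
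$$\frac N2\big(\mu(2\Gamma)-\mu(\Gamma)\big)\ge\frac{N\Gamma}{12}.$$

The fraction of costly stages among all $MG$ stages lies in $[0,1]$ and has mean at least $0.6$. It is thus at least $1/5$ with probability at least $1/2$. Per-round regret is nonnegative, so on this event (1) gives
$$R_T\ge\frac{MGN\Gamma}{60}\asymp\sqrt{\ell dT}\asymp\min\{K,d\}^{1/4}\sqrt{dT}.\tag{6}$$

It remains to bound the norm. By (2), each copy contributes $\ell^2+G(2\ell^2+3\ell)\le\ell^3$ to $\mathbb E\|\vartheta\|_2^2$. By Markov's inequality, with probability at least $0.9$,
$$\|\theta^*\|_2^2\le10\varepsilon^2M\ell^3=O(d^{5/2}/T),\tag{7}$$
which is at most one for large $C$. Hence (6) and (7) hold together with probability at least $2/5$. Averaging over the prior, some fixed $\theta^*$ satisfying (7) has (6) with probability at least $2/5$.

In the linear model, take $\theta^*=\varepsilon\vartheta/2$. Define the score of $m$ rewards as their sum divided by $\sqrt m$, which makes the rule deterministic. Then $\mathbb P=\mathbb Q$. Property (P) still holds, because the deviations of Gaussian rewards from their average are independent of that average and of the parameter. The rest of the proof is unchanged up to constants, and (1) and (7) need only $T\ge Cd^{5/2}$. ∎

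**Remark 3 (the regret is a loss of reward).** When contexts react to actions, per-round regret need not reflect reward that another policy could have earned. Here it does. Under the coupling of Section 6.1, all agents face the same readings and candidates. Their total mean rewards in a stage differ only through the term
$$(\text{pulls of the pinned arm beyond }n)\times(\text{its mean}-1/2).$$
An agent who knows $\theta^*$ can maximize this term in every stage. In each costly stage, it then earns at least $(N-n)\Gamma/6$ more than the learning agent.

## 7 Conclusion and Future Work

We showed that the $\tilde O(\sqrt{dT})$ rate for logistic bandits can fail once contexts react to the past. It fails even when the dynamics are known, have no access to the parameter, and produce diverse contexts. For $C\le K\le d$ and $T\ge Cd^4$, the minimax regret under the hardest known rule is $\tilde\Theta(K^{1/4}\sqrt{dT})$.

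Our rule is designed to be hard and its constants are large, so the result does not say that a particular queue or inventory system is hard. It shows that a $\sqrt{dT}$ guarantee for such a system must use more than knowledge of its dynamics. Identifying useful sufficient conditions is a natural next step. We also did not optimize the thresholds on $T$, and our logistic upper bound is computationally inefficient and limited to $K\le d$.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 4

We first treat a single score.

**Lemma 8.** Let $Q_z$ be the law of the score of $m$ pulls with logit $z$, and put $\beta=z\sqrt m/2$. Then
$$\mathrm{KL}\big(\mathcal N(\beta,1)\,\|\,Q_z\big)\le\frac{3|\beta|+|\beta|^3}{\sqrt m}.$$

*Proof.* Write $k(Z)=F_m^{-1}(\Phi(Z))$. Relative to $\mathcal N(0,1)$, the density of $Q_z$ is the binomial likelihood ratio $e^{z(k(Z)-m/2)}/\cosh^m(z/2)$. The density of $\mathcal N(\beta,1)$ is $e^{\beta Z-\beta^2/2}$. Since $m\log\cosh(z/2)\le\beta^2/2$, Lemma 9 gives
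$$\log\frac{d\mathcal N(\beta,1)}{dQ_z}(Z)\le z\Big(\frac{\sqrt m}2Z+\frac m2-k(Z)\Big)\le|z|\Big(1+\frac{Z^2}8\Big).$$
The expectation of the right side under $\mathcal N(\beta,1)$ is $|\beta|(9+\beta^2)/(4\sqrt m)$. ∎

*Proof of Lemma 4.* We apply the chain rule to $\mathrm{KL}(\mathbb P\|\mathbb Q)$, conditioning on the parameter and earlier scores.

A copy has $2\ell G$ readings. For each, $\beta$ is up to sign a coordinate of $\Delta+z_g$ or of $y_g/\nu_g-z_g$. By Lemma 5, these are centered Gaussian with variance at most two. The readings therefore contribute $O(\ell^2/\sqrt n)$.

In each stage, the $\ell^2$ candidates are orthonormal, so their values of $\beta$ satisfy $\sum\beta^2=X:=\gamma^2\|\psi\|_2^2$. Hence
$$\sum(3|\beta|+|\beta|^3)\le3\ell X^{1/2}+X^{3/2}.$$
As $\|\psi\|_2^2\sim\chi^2_{\ell^2}$, the right side has expectation $O(\ell^{3/2})$. Summing over stages and using (1) and $\ell^2\le d$,
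$$\mathrm{KL}(\mathbb P\|\mathbb Q)=O\big(\ell^{5/2}/\sqrt n\big)=O\big(\sqrt{d^4/T}\big).$$
Pinsker's inequality proves the first claim for large $C$.

For the second claim, every reading vector has squared norm at most two if all $|\hat\psi_{g,j,k}|$ and $|y_{g,k}|/\nu_g$ are at most $\sqrt\ell$. This condition involves at most $\ell^3$ centered Gaussian variables of variance at most one. It fails with probability at most $2\ell^3e^{-\ell/2}\le0.01$. ∎

### A.2 Proof of Theorem 2

Run MaskedSearch on the first $d-1$ coordinates, with $\lfloor K/2\rfloor$ arms and horizon $\lfloor T/2\rfloor$, followed by the zero arm. Fill the other $\lceil K/2\rceil$ slots with the *decoy* $(e_d\pm e_k)/\sqrt2$. The sign and $k\in[d-1]$ are drawn uniformly in each round. Whenever the decoy is played, MaskedSearch pauses for that round. The decoy has second moment $\frac12\operatorname{diag}(\mathbf I/(d-1),1)$, which gives the eigenvalue bound.

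We use parameters $(\theta,-1/2)$, where $\theta$ satisfies (7). For large $C$, we have $\|\theta\|_2\le1/20$, so each decoy pull costs regret at least $1/24$. Let $L=\lceil d^{3/4}\sqrt T\rceil\le T/2$.

Given an agent for this rule, we build an agent for MaskedSearch. It simulates the decoys and answers their pulls with $\mathrm{Bern}(\mu(-1/\sqrt8))$ rewards. After $L$ decoy pulls it acts arbitrarily. Let $\theta$ be the parameter that the proof of Theorem 1 provides for this agent.

Stop the run at the $L$th decoy pull or at the end of the horizon of MaskedSearch, whichever comes first. Let $\mathcal E$ be the event that $L$ decoy pulls have occurred or that the regret within MaskedSearch satisfies (6). In the simulation, $\mathcal E$ has probability at least $2/5$.

The real and simulated stopped runs differ only in the laws of at most $L$ decoy rewards. Bernoulli laws with logits $z,z'$ have divergence at most $(z-z')^2/8$. The divergence between the two runs is thus at most
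$$L\|\theta\|_2^2/16=O\big(d^{13/4}/\sqrt T\big).$$
For $T\ge Cd^7$, Pinsker's inequality shows that $\mathcal E$ has probability at least $1/3$ in the real run. Either case of $\mathcal E$ gives the claimed regret. ∎

### A.3 Proof of Theorem 3

We use the repair experts of Jin (2026), replacing ridge regression by an online Newton update as in Jun et al. (2017). Write $x_t=x_{t,a_t}$, and set
$$V_t=\mathbf I+\sum_{i<t}x_ix_i^\top,\quad\rho_{t,a}=\|x_{t,a}\|_{V_t^{-1}},\quad\alpha=K^{1/4},\quad L=\Big\lceil\frac{1+54d\log(1+T)}{\alpha^2}\Big\rceil.$$
Let $\Pi_t$ be the projection onto the unit ball in the norm $\|\cdot\|_{V_t}$.

**Experts.** An expert is a list of at most $L$ triples $(t,a,\iota)\in[T]\times[K]\times\{\pm1\}$. There are at most $(2KT+1)^L$ experts. Each keeps a vector $\theta$, initially zero, and does the following in round $t$.

1. For each listed triple $(t,a,\iota)$ with $\rho_{t,a}>0$, in order, it makes the *repair* $\theta\leftarrow\Pi_t(\theta+\iota\alpha V_t^{-1}x_{t,a}/\rho_{t,a})$.
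2. It recommends an arm maximizing $x_{t,a}^\top\theta+\alpha\rho_{t,a}$.
3. After the agent's pull, it updates $\theta\leftarrow\Pi_{t+1}\big(\theta+6(r_t-\mu(x_t^\top\theta))V_{t+1}^{-1}x_t\big)$.

**One expert is accurate.** For the analysis, consider a process that follows steps 2 and 3. In step 1, it repairs toward $\theta^*$ as long as some arm has $|x_{t,a}^\top(\theta-\theta^*)|>\alpha\rho_{t,a}$.

The potential $\|\theta-\theta^*\|_{V_t}^2$ starts at most at one. Expanding the square shows that each repair lowers it by at least $\alpha^2$. Let $\delta_t=x_t^\top(\theta-\theta^*)$ after the repairs of round $t$, and let $\zeta_t=r_t-\mu(x_t^\top\theta^*)$. Since $\dot\mu\ge1/6$, step 3 raises the potential by at most
$$\delta_t^2+12\big(\zeta_t\delta_t-\delta_t^2/6\big)+36\|x_t\|_{V_{t+1}^{-1}}^2=12\zeta_t\delta_t-\delta_t^2+36\|x_t\|_{V_{t+1}^{-1}}^2.$$

By Hoeffding's lemma, $\exp\big(\frac1{18}\sum_{i\le t}(12\zeta_i\delta_i-\delta_i^2)\big)$ is a supermartingale. By Ville's inequality, the sum stays below $18\log T$ with probability at least $1-1/T$. Also,
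$$\sum_t\|x_t\|_{V_{t+1}^{-1}}^2\le\log\det V_{T+1}\le d\log(1+T).$$
On this event the process makes at most $L$ repairs, so it coincides with one of the experts.

That expert's recommendation $a_t^\circ$ has logit gap at most $2\alpha\rho_{t,a_t^\circ}$. With $b_{t,a}=\min\{1,\alpha\rho_{t,a}/2\}$, it follows that
$$\max_a\mu(x_{t,a}^\top\theta^*)\le\mu(x_{t,a_t^\circ}^\top\theta^*)+b_{t,a_t^\circ}.\tag{8}$$

**Combining the experts.** For the analysis, draw a reward $r_{t,a}$ for every arm in each round. The agent runs Exp4-IX over the experts with losses $1-(r_{t,a}+b_{t,a})/2$. Apply Lemma 10 with $\delta=1/T$, and replace rewards by their means using Azuma's inequality and a union bound over experts. Together with (8), this gives, with probability $1-O(1/T)$,
$$R_T\le\sum_tb_{t,a_t}+O\Big(\sqrt{KTL\log(2KT+1)}+\sqrt{KT}\log T\Big).$$
Since $\rho_{t,a_t}^2\le2\|x_t\|^2_{V_{t+1}^{-1}}$, the Cauchy–Schwarz inequality bounds the first sum by $\alpha\sqrt{dT\log(1+T)}$. For $K\le d$, we have $L=O(d\log T/\sqrt K)$, so every term is $O(K^{1/4}\sqrt{dT}\log T)$. The failure event adds $O(1)$ to the expectation. ∎

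## Appendix B: Auxiliary Lemmas

**Lemma 9** (Tusnády's inequality; Bretagnolle and Massart, 1989). For $m\ge1$ and standard normal $Z$, almost surely
$$\Big|F_m^{-1}(\Phi(Z))-\frac m2-\frac{\sqrt m}2Z\Big|\le1+\frac{Z^2}8.$$

**Lemma 10** (Exp4-IX; Neu, 2015). Consider $K$ arms and $E\ge2$ experts. The recommendations and the loss vectors in $[0,1]^K$ may depend on the past, and only the loss of the played arm is observed. With probability at least $1-\delta$, the total loss of Exp4-IX over $T$ rounds exceeds that of the best expert by at most $O\big(\sqrt{KT\log E}+\sqrt{KT}\log(2/\delta)\big)$.
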